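# An Area Law for Kernel Neural Operators: Low Memory Characterizes Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which partial differential equations (PDEs) a kernel neural operator (KNO) with non-stationary spectral mixture kernels can solve in little memory. Each layer of a KNO has global support and can have infinite rank. We prove that the network nevertheless obeys an area law: at finite precision, $L$ layers with $p$ channels and $Q$ mixture components carry only about $pQL^d$ words into a cube from outside its double. This holds for arbitrary latent functions, pointwise nonlinearities and quadrature rules. We deduce that a scalar linear PDE of constant order with real smooth coefficients can be solved locally to accuracy $\epsilon$ in polylogarithmic memory if and only if it is elliptic. In the elliptic case $O(\log^4(1/\epsilon))$ bits suffice, and one set of weights serves all Lipschitz domains and discontinuous coefficients within fixed bounds. In every other case $\epsilon^{-c}$ bits are necessary. For constant-coefficient symmetric hyperbolic systems with $H^k$ data, we obtain the full depth–width trade-off $pQL^d\asymp\epsilon^{-d/k}$, up to logarithms. The lower bound extends to the compressible Euler equations and has a counterpart for dimension-wise factorized layers.

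## 1 Introduction

Neural operators approximate maps between function spaces by alternating integral operators with pointwise nonlinearities. In the KNO of Lowery et al. [1], the kernels have a closed form and the integrals are computed by quadrature. The most successful kernel in that work is the non-stationary generalized spectral mixture (NS-GSM) kernel [2]. On several benchmarks the KNO matches Fourier and transformer architectures with ten to a hundred times fewer parameters. Lowery et al. give universal approximation theorems and leave rates open. It is therefore not known for which problems the small memory footprint survives as the accuracy increases.

The usual routes to a lower bound are closed. A KNO has no finite receptive field, and its hidden functions never pass through a fixed number of modes or tokens. Its length scales may be arbitrarily small and may change from point to point.

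We show that a bottleneck is still present, and use it to settle the question for a large class of PDEs.

1. **An area law (Theorem 3.1).** Only about $pQL^d$ words of information about distant parts of the input can reach the output in a given cube.
2. **A classification (Theorems 3.2 and 3.3, Corollary 3.4).** Elliptic equations need polylogarithmic memory. Non-elliptic equations need a power of $1/\epsilon$, whatever the boundary conditions.
3. **A sharp Courant–Friedrichs–Lewy (CFL) law (Theorem 3.5).** For hyperbolic systems, the area law is attained at every depth.

### 1.1 Connections to other work

**Upper bounds.** Algebraic rates for Fourier neural operators appear in [3], and polylogarithmic sizes for elliptic problems with analytic coefficients in [4]. The closest antecedent of Theorem 3.2 is due to Heiß, Gühring and Eigel [5], whose convolutional networks emulate multigrid with $O(\log^2(1/h))$ weights. Their count is smaller than ours, but concerns a uniform mesh of size $h$ on a square. For varying geometry, Harbrecht and Schwab [6] treat diffeomorphic families of domains, and Han et al. [7] obtain algebraic rates for layer potentials. Our construction needs no reference domain or geometric encoding. It combines a projection formulation in the style of Moulinec and Suquet [8], Landweber iteration, and Gaussian sums [9].

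**Lower bounds.** The results in [10, 11] concern worst-case or generic operators in a smoothness class, and [11] also counts bits. Bounds for specific PDEs include those for linear reconstruction [12] and Schaeffer's bounds for semilinear equations [13]. Tesán et al. [14] propose a CFL condition for message passing, based on its finite reach. We know of no earlier lower bound for a specific PDE that covers deep nonlinear networks with global kernels of infinite rank.

**Low rank and communication.** Far-field expansions underlie the fast multipole method [15]. Off-diagonal ranks of Green's functions are known to be small for elliptic equations [16], small in a parabolic geometry for parabolic equations [17], and large for high-frequency Helmholtz problems [18]. These are statements about a single linear operator. Counting the bits that cross a cut goes back to Thompson [19], and Loukas [20] used communication bounds for graph networks. Our area law joins these two ideas by moving the cut inward at each layer.

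## 2 Kernel Neural Operators at Finite Precision

### 2.1 Function space formulation

**Architecture.** Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\mu$ be a finite signed measure on $\overline\Omega$. Lebesgue measure gives the continuous KNO, and a discrete measure gives a quadrature rule. A KNO with $p$ channels and $L$ layers computes
$$
v_0(x)=\mathcal L(x,f(x)),\qquad v_\ell=\sigma\big(W_\ell v_{\ell-1}+\boldsymbol b_\ell+\mathcal I_\ell v_{\ell-1}+e_\ell\big),\qquad \mathcal H[f](x)=\mathcal P(v_L(x)). \tag{1}
$$
Here $\sigma$ is the GeLU, $\mathcal L$ and $\mathcal P$ are pointwise networks, and the round-off $e_\ell$ vanishes in exact arithmetic.

**Integral operators.** As in [1], each channel has its own kernel:
$$(\mathcal I_\ell v)_i(x)=\int K_{\ell,i}(x,y)v_i(y)\,d\mu(y).$$
Each kernel has the NS-GSM form
$$
K(x,y)=\sum_{q=1}^Q w_q(x)w_q(y)\,\kappa_{s_q}(x,y)\cos\big(\varphi_q(x)-\varphi_q(y)\big), \tag{2}
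$$
where $\kappa_s$ is the Gibbs kernel
$$
\kappa_s(x,y)=\Big(\frac{2s(x)s(y)}{s(x)^2+s(y)^2}\Big)^{1/2}\exp\Big(-\frac{|x-y|^2}{s(x)^2+s(y)^2}\Big).
$$

**Remarks.** Our lower bounds allow every $\mu$ and arbitrary Borel functions $w_q$, $s_q>0$, $\varphi_q$, $\mathcal L$, $\mathcal P$ and $\sigma$. The pointwise maps may also depend on $x$. Our upper bounds use Lebesgue measure, the GeLU, linear $\mathcal L$ and $\mathcal P$, and $Q=1$. Their kernels are stationary, of the form $w^2e^{-|x-y|^2/2s^2}\cos(\omega\cdot(x-y))$ with $\omega\in\mathbb R^d$.

### 2.2 Discretization

**Precision and memory.** A *run with word length $b\ge1$* is an evaluation of (1) with any Borel functions $e_\ell$ satisfying $\sup|e_\ell|\le2^{-b}$. We call a KNO **$(\epsilon,b)$-accurate** for an operator $\mathcal G$ on a set $\mathcal A$ if:

- the total variation of $\mu$ and all the functions $|w_q|$ and $s_q$ are at most $2^b$;
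- in every run on every $f\in\mathcal A$, the hidden values are at most $2^b$ in modulus and the output is within $\epsilon$ of $\mathcal Gf$ in $L^2(\Omega)$.

Its **memory** is $b$ times its number of parameters, each stored as a multiple of $2^{-b}$ in $[-2^b,2^b]$. Every mixture component has its own parameters, so the memory is at least $pQLb$.

This model also covers exact arithmetic with bounded weights. Suppose that a GeLU network has error $\epsilon$ when all $e_\ell=0$. Suppose also that $2^\beta$ bounds $v_0$, the weights, $|w_q|$, $s_q$, the total variation of $\mu$, and the Lipschitz constant of $\mathcal P$. Each layer then amplifies states and perturbations by at most $CpQ2^{3\beta}$. The network is therefore $(2\epsilon,b)$-accurate with
$$b=O\big(L(\beta+\log(2pQ))+\log(1/\epsilon)\big).$$

**Quadrature.** We assume that the input is available at the quadrature nodes, and use (1) to evaluate the output elsewhere. The optional kernel interpolants of [1] are not part of our model.

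**Dimension-wise factorization.** On a box with a uniform grid of $n$ nodes per axis, [1] replaces $\mathcal I_\ell$ by a sum of $d$ univariate quadratures along the grid lines through $x$. We call such a network, with univariate kernels (2), a *factorized KNO*. Its output is extended by multilinear interpolation, and accuracy is defined as above. The unqualified term KNO means the unfactorized network.

## 3 Approximation and Memory Theorems

Throughout, $k>d/2$ is an integer and $\epsilon$ is sufficiently small. Constants $C,c>0$ depend only on the fixed data of each statement. Write $D_r=x_0+[-r,r]^d$.

**Theorem 3.1 (Area law).** *Let $0<r\le1$, and let $\mathcal A_0$ be a set of inputs that all agree on $D_{2r}\cap\overline\Omega$. Suppose that a KNO is $(\epsilon,b)$-accurate for a possibly nonlinear operator $\mathcal G$ on $\mathcal A_0$. Put $\hat b=b+\log_2(2pQL/r)$. Then $\mathcal G(\mathcal A_0)$ can be covered by $2^E$ balls of radius $\epsilon$ in $L^2(D_r\cap\Omega)$, where*
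$$E\le C_d\,pQL^d\,\hat b^{\,d+4}.$$
*For a factorized KNO with grid spacing at most $r/2$, the same holds with $E\le C_d\,pQL\,n^{d-1}\hat b^{\,5}$.*

*Proof.* See Appendix A. ∎

The next theorem treats the Dirichlet problem of order $2\nu$: find $u\in H_0^\nu(\Omega)$ such that
$$
\sum_{|\alpha|,|\beta|\le\nu}\int_\Omega a_{\alpha\beta}\,\partial^\beta u\,\partial^\alpha v=\int_\Omega fv\qquad\text{for all }v\in H^\nu_0(\Omega). \tag{3}
$$
Fix $\Lambda\ge1$ and $0<\gamma\le1$. We call $(\Omega,a,f)$ *admissible* if the following conditions hold.

- **(A1)** $\Omega\subset[-\Lambda,\Lambda]^d$, and every $u\in H^\nu(\mathbb R^d)$ satisfies $\operatorname{dist}_{H^\nu}(u,H_0^\nu(\Omega))\le\Lambda\sum_{|\alpha|\le\nu}\|\partial^\alpha u\|_{L^2(\mathbb R^d\setminus\Omega)}$.
- **(A2)** Each of the functions $g=1_\Omega,\ a_{\alpha\beta},\ f$, extended by zero, satisfies $|g|\le\Lambda$ and $\|g(\cdot+h)-g\|_{L^1}\le\Lambda|h|^\gamma$ for all $h$.
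- **(A3)** The operator $H_0^\nu(\Omega)\to H^{-\nu}(\Omega)$ defined by (3) has an inverse of norm at most $\Lambda$.

Bounded Lipschitz domains satisfy (A1), with $\Lambda$ controlled by their size and Lipschitz character. To see this, subtract from $u$ the Stein extension [21] of its restriction to the exterior. The difference vanishes outside $\Omega$, so it lies in $H_0^\nu(\Omega)$. Condition (A2) allows jumps across interfaces of finite perimeter.

**Theorem 3.2 (Elliptic problems).** *There is a KNO with input $(a,f)$, Gaussian kernels, and*
$$p=O(1),\qquad L=O(\log^3(1/\epsilon)),\qquad b=O(\log(1/\epsilon)),$$
*that is $(\epsilon,b)$-accurate for the solution map of (3) on all admissible problems. Its memory is $O(\log^4(1/\epsilon))$. Its parameters depend only on $d,\nu,\Lambda,\gamma,\epsilon$, and $\Omega$ enters only as the domain of integration.*

*Proof.* See Appendix B. ∎

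For the converse, let $P=\sum_{|\alpha|\le m}a_\alpha(x)\partial^\alpha$, $m\ge1$, have smooth real coefficients, which may be square matrices. Its principal symbol is $P_m(x,\xi)=\sum_{|\alpha|=m}a_\alpha(x)\xi^\alpha$. A *solution operator* is any bounded linear map $\mathcal G:H^k(\Omega)\to L^2(\Omega)$ with $\mathcal GPu=u$ for all $u\in C_c^\infty(\Omega)$. This allows any well-posed homogeneous initial or boundary conditions.

**Theorem 3.3 (Non-elliptic problems).** *Suppose that, at some $x_0\in\Omega$, the polynomial $\det P_m(x_0,\cdot)$ is not identically zero but vanishes at a real unit vector. Let $\mathcal G$ be a solution operator. There is $c>0$ such that every KNO that is $(\epsilon,b)$-accurate for $\mathcal G$ on the unit ball of $H^k(\Omega)$ satisfies*
$$pQLb\ge\epsilon^{-c}.$$
*This remains true if the coefficients, or any other fixed functions of $x$, are supplied as inputs.*

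*Proof.* See Appendix C. ∎

**Corollary 3.4 (Classification).** *Let $P$ be scalar on an open set $O\subset\mathbb R^d$, $d\ge2$, and suppose that $P_m(x,\cdot)\not\equiv0$ for every $x\in O$. Allow the coefficients as additional inputs. The following are equivalent.*

1. *$P$ is elliptic on $O$.*
2. *Every point of $O$ lies in an open ball on which some solution operator is approximated, over the unit ball of $H^k$, by KNOs of memory $O(\log^4(1/\epsilon))$.*
3. *The same holds with memory $\epsilon^{-o(1)}$.*

*Proof.* Since $d\ge2$, a real elliptic symbol has constant sign on the unit sphere, so $m=2\nu$. Write $P$ in the form (3). By the Gårding and Poincaré inequalities, $P$ or $-P$ is coercive on $H_0^\nu$ of a small ball. This gives (A3), and the embedding $H^k\subset C^{0,1/2}$ gives (A2). Theorem 3.2 then yields statement 2, which implies statement 3. Theorem 3.3 shows that statement 3 implies statement 1. ∎

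Finally, consider the system
$$
\partial_tu+\sum_{j=1}^dA_j\partial_ju=0\ \text{ on }\mathbb R^d,\qquad u(0)=f, \tag{4}
$$
where the $A_j$ are real symmetric matrices, not all zero. Put $A(\xi)=\sum_j\xi_jA_j$ and $c_0=\max_{|\xi|=1}\|A(\xi)\|$. Let $\Omega$ contain the closed ball of radius $1+c_0$ about the origin. Set $\mathcal Gf=u(1)|_\Omega$ and
$$\mathcal A=\{f:\ \|f\|_{H^k}\le1,\ f=0\text{ for }|x|>1\}.$$

**Theorem 3.5 (CFL law).**

*(a) Every KNO that is $(\epsilon,b)$-accurate for $\mathcal G$ on $\mathcal A$ satisfies*
$$pQL^d\,\big(b+\log_2(2pQL)\big)^{d+4}\ge c\,\epsilon^{-d/k}.$$
*Every such factorized KNO with $n\ge C$ satisfies $pQL\,n^{d-1}(b+\log_2(2pQL))^5\ge c\,\epsilon^{-d/k}$.*

*(b) For every integer $10\le L\le\epsilon^{-1/k}$, there is an $(\epsilon,b)$-accurate KNO of depth at most $L$ with $Q=1$, $b=O(\log(1/\epsilon))$ and*
$$pL^d\le C\,\epsilon^{-d/k}\log^{2d}(1/\epsilon).$$

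*(c) Part (a) also holds for quasilinear systems $A_0(u)\partial_tu+\sum_{j=1}^dA_j(u)\partial_ju=0$ with smooth symmetric coefficients, $A_0(0)=I$, and $A_j(0)=A_j$. Here $k>d/2+1$, and $\mathcal A$ is replaced by $t_0\mathcal A$ for any sufficiently small fixed $t_0>0$.*

*Proof.* See Appendix D. ∎

## 4 Consequences

The table lists the memory needed at word length $O(\log(1/\epsilon))$. Logarithmic factors are omitted in the two middle rows.

| Problem | Memory |
|---|---|
| Darcy flow with discontinuous permeability; clamped plates | $O(\log^4(1/\epsilon))$ |
| Transport, acoustics, Maxwell (time-one map) | of order $\epsilon^{-1/k}$ |
| Compressible Euler near a constant non-vacuum state | at least $\epsilon^{-1/k}$ |
| Heat, wave, Schrödinger (space-time source-to-solution map) | at least $\epsilon^{-c}$ |

**Non-stationarity.** The upper bounds use stationary kernels, while the lower bounds allow arbitrary latent functions. Non-stationarity therefore changes neither the class of low-memory equations nor the hyperbolic exponent.

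**Depth.** At fixed depth, a hyperbolic problem needs about one mixture component for each of its $\epsilon^{-d/k}$ resolved degrees of freedom. Up to logarithms, doubling the depth is worth a factor $2^d$ in width.

**Factorization.** On a grid matched to the accuracy, $n\asymp\epsilon^{-1/k}$, a factorized KNO for (4) also needs $pQL\gtrsim\epsilon^{-1/k}$ up to logarithms.

**Precision.** The dependence on $b$ in Theorem 3.1 cannot be removed. Indeed,
$$e^{-|x-y-\tau|^2/s^2}=e^{(2\tau\cdot x-|\tau|^2)/s^2}\;e^{-|x-y|^2/s^2}\;e^{-2\tau\cdot y/s^2}.$$
Thus one Gaussian between two pointwise multiplications translates by $\tau$ at resolution $s$. It does so with a word length of order $s^{-2}$.

## 5 Conclusion

For the scalar equations of Corollary 3.4, the NS-GSM kernel neural operator retains polylogarithmic memory exactly when the equation is elliptic. In that case its geometric flexibility is also provable, since one set of weights serves all admissible domains. For hyperbolic systems, global kernels do not remove the CFL restriction, although width can be exchanged for depth at a definite rate.

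These are worst-case statements about representation. They do not address training, and the upper bounds do not estimate the number of quadrature nodes. The classification is not claimed for factorized layers on arbitrarily fine grids, or for kernels of unbounded anisotropy. The proof of the area law points to one remedy for hyperbolic problems: kernels concentrated on a trainable graph $y=X(x)$ away from the diagonal, to which the bound does not apply.

## Appendix A: The Area Law

**Proof of Theorem 3.1.** For each input we construct one admissible run whose output on $D_r$ is determined by a short list of rounded numbers. All sets are intersected with $\overline\Omega$. Put $g=r/(2L)$ and $X_\ell=D_{2r-\ell g}$, so that $X_0=D_{2r}$ and $X_L=D_{3r/2}$.

Fix a layer $\ell$ and a channel with kernel $K$. Apply Lemma A.1 below to each Gibbs factor, with $\delta=2^{-5b-1}/Q$. Expand each cosine of a difference into two products. This gives
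$$
\Big|K(x,y)-\sum_{j=1}^R\alpha_j(x)\beta_j(y)\Big|\le2^{-3b-1}\qquad(x\in X_\ell,\ y\notin X_{\ell-1}),
$$
where $R\le CQL^{d-1}\hat b^{\,d+3}$, $|\alpha_j|\le2^b$ and $|\beta_j|\le2^{b+1}$. These functions do not depend on the input.

Suppose that the run has been defined up to layer $\ell-1$, and let $v$ be the chosen channel of $v_{\ell-1}$. A partial run can be completed with zero round-off, so $|v|\le2^b$. Hence the numbers
$$m_j=\int_{y\notin X_{\ell-1}}\beta_j(y)v(y)\,d\mu(y)$$
have modulus at most $2^{3b+1}$. Round each to the nearest multiple $\tilde m_j$ of $2^{-2b-1}/R$. For $x\in X_\ell$,
$$
\Big|\int_{y\notin X_{\ell-1}}K(x,y)v(y)\,d\mu(y)-\sum_j\alpha_j(x)\tilde m_j\Big|\le2^{-b-1}+2^{-b-1}.
$$
We may therefore choose $e_\ell$, zero outside $X_\ell$, so that on $X_\ell$ this channel of $\mathcal I_\ell v_{\ell-1}+e_\ell$ equals
$$\int_{X_{\ell-1}}K(x,y)v(y)\,d\mu(y)+\sum_j\alpha_j(x)\tilde m_j.$$

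Do this in every channel. Then $v_\ell|_{X_\ell}$ is determined by $v_{\ell-1}|_{X_{\ell-1}}$ and the rounded numbers of layer $\ell$. The function $v_0|_{X_0}$ is the same for all inputs in $\mathcal A_0$. By induction, the output on $D_r$ is determined by at most $CpQL^d\hat b^{\,d+3}$ numbers, each described by $C\hat b$ bits. It lies within $\epsilon$ of $\mathcal Gf$, which proves the first claim.

For a factorized KNO, apply the one-dimensional construction to each of the at most $dn^{d-1}$ grid lines meeting $X_\ell$, with tolerances divided by $d$. Each line needs $CQ\hat b^4$ numbers per channel and layer. These numbers determine the output at all nodes of $X_L$, and hence its interpolant on $D_r$. ∎

**Lemma A.1.** *Let $0<s\le2^b$ be Borel, and let $0<\delta<1$ satisfy $\log(1/\delta)\le C\hat b$. For $x\in X_\ell$ and $y\notin X_{\ell-1}$, the kernel $\kappa_s$ is uniformly within $\delta$ of a sum of $CL^{d-1}\hat b^{\,d+3}$ products $\alpha(x)\beta(y)$ of Borel functions with $|\alpha|\le1$ and $|\beta|\le2$.*

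*Proof.* We regard $s=s(x)$ and $t=s(y)$ as independent variables and expand in $(x,s)$ only.

First discard very small $s$. With $u=g^2/(s^2+t^2)$, the separation $|x-y|\ge g$ gives
$$\kappa_s\le(2s/g)^{1/2}u^{1/4}e^{-u}\le(2s/g)^{1/2}.$$
This is at most $\delta$ if $s\le\delta^2g/2$. Cover the remaining range of $s$ by $C\hat b$ intervals $[\frac78s_*,\frac98s_*]$.

Next split $X_\ell$ into shells on which the distance to the boundary of the cube $X_{\ell-1}$ lies in $[2^jg,2^{j+1}g)$, where $1\le 2^j\le4L$. Shell $j$ is covered by $C(L2^{-j})^{d-1}$ cubes of half-side $2^jg/(8\sqrt d)$, with centres $x_*$ in the shell. Together with the intervals, this gives $CL^{d-1}\hat b^2$ boxes in $(x,s)$.

Fix a box, and let $(x,s)$ range over the complex polydisc with the same centre and twice the radii. For all $y\notin X_{\ell-1}$ we have $|x-x_*|\le|x_*-y|/4$ and $|s-s_*|\le s_*/4$. Thus, for every $t>0$,
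$$
\sum_i(x_i-y_i)^2=|x_*-y|^2(1+\zeta),\qquad s^2+t^2=(s_*^2+t^2)(1+\zeta'),\qquad|\zeta|,|\zeta'|\le\tfrac9{16}.
$$
Both quantities have argument less than $\pi/4$ in modulus. Their ratio therefore has positive real part, and the exponential in $\kappa_s$ has modulus at most one. The prefactor is holomorphic and has modulus at most $(20/7)^{1/2}<2$.

Normalize the polydisc to unit radii. By Cauchy's estimates, all Taylor coefficients are bounded by $2$, and they are continuous in $(y,t)$. Retain the monomials of degree less than $J$ in each of the $d+1$ variables. On the box, the error is at most $C2^{-J}$, so $J=C\hat b$ suffices.

Finally, make the boxes disjoint, multiply each expansion by the indicator of its box, and substitute $s=s(x)$, $t=s(y)$. ∎

We will combine Theorem 3.1 with the following consequence of comparing volumes:

**(V)** In a Hilbert space, at least $2^n$ balls of radius $R/2$ are needed to cover a ball of radius $R$ in an $n$-dimensional subspace.

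## Appendix B: Elliptic Problems

It is convenient to describe networks as *programs*. A program has $p'$ registers, each holding a function on $\Omega$. Initially they hold the coordinates, the inputs and zeros. In one step, each register is replaced by one of the following:

- an affine combination of registers;
- a product of two registers;
- the integral $\int_\Omega e^{-|x-y|^2/2s^2}\cos(\omega\cdot(x-y))z(y)\,dy$ of a register $z$.

In an *$\eta$-execution*, each new value is perturbed by at most $\eta$ in the supremum norm. Lemma B.1 below converts programs into KNOs.

**Proof of Theorem 3.2.**

**An equation involving only integrals over $\Omega$.** Write $(1+|\xi|^2)^\nu=\sum_{|\alpha|\le\nu}c_\alpha\xi^{2\alpha}$ and $Ju=(\sqrt{c_\alpha}\,\partial^\alpha u)_{|\alpha|\le\nu}$. The orthogonal projection of vector-valued $L^2(\mathbb R^d)$ onto $JH^\nu(\mathbb R^d)$ is
$$\Pi=J(1-\Delta)^{-\nu}J^*.$$
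Let $\mathcal X$ be the space of such $L^2$ fields that vanish outside $\Omega$. Put $\mathcal V=JH_0^\nu(\Omega)$, and let $\mathcal V^\perp$ be its orthogonal complement in $\mathcal X$. On $\mathcal X$, define $S=I-1_\Omega\Pi$. Then $S$ is self-adjoint, $S\mathcal V=0$, and $\langle SZ,Z\rangle=\|(I-\Pi)Z\|_2^2$.

Let $Z\in\mathcal V^\perp$. Outside $\Omega$ we have $\Pi Z=-(I-\Pi)Z$, so (A1) gives $\operatorname{dist}(\Pi Z,\mathcal V)\le C\|(I-\Pi)Z\|_2$. Consequently,
$$\|Z\|_2=\operatorname{dist}(Z,\mathcal V)\le(1+C)\|(I-\Pi)Z\|_2.$$
Thus $S\ge c$ on $\mathcal V^\perp$, and $S$ has kernel $\mathcal V$ and range $\mathcal V^\perp$.

Let $\mathsf a=(a_{\alpha\beta}/\sqrt{c_\alpha c_\beta})$, and let $F\in\mathcal X$ have $f$ in the component $\alpha=0$ and zeros elsewhere. Equation (3) says that $U=Ju$ lies in $\mathcal V$ and that $\mathsf aU-F\in\mathcal V^\perp$. Hence there is $Z\in\mathcal V^\perp$ such that $Y=(U,Z)$ solves
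$$
TY=\hat F,\qquad T=\begin{pmatrix}\mathsf a&S\\S&0\end{pmatrix},\qquad\hat F=\begin{pmatrix}F\\0\end{pmatrix}.
$$

The operator $T$ is uniformly bounded below on $\mathcal X\times\mathcal V^\perp$. To see this, let $T(U',Z')=(G_1,G_2)$, and split $U'=U_0+U_1$ along $\mathcal V\oplus\mathcal V^\perp$. The second row gives $\|U_1\|_2\le C\|G_2\|_2$. Projecting the first row onto $\mathcal V$ and using (A3) gives $\|U_0\|_2\le C(\|G_1\|_2+\|U_1\|_2)$. The first row then bounds $SZ'$, and hence $Z'$.

Fix $\tau=c>0$ so that $\tau(1+\|\mathsf a\|_\infty)^2\le1$ for all admissible problems. Consider the iteration
$$Y_0=0,\qquad Y_{j+1}=\Phi(Y_j):=Y_j+\tau T^*(\hat F-TY_j).$$
The range of $T^*$ lies in $\mathcal X\times\mathcal V^\perp$, so all iterates do too. On this space $I-\tau T^*T$ is a uniform contraction. Therefore $\|Y_j\|_2\le C$, and $\|Y_{j_*}-Y\|_2\le\epsilon/2$ for $j_*=\lceil C\log(1/\epsilon)\rceil$.

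**Regularity of the iterates.** Define
$$\|v\|_*=\|v\|_2+\|v\|_4+\sup_{0<|h|\le1}|h|^{-\gamma/4}\|v(\cdot+h)-v\|_2.$$
The projection $\Pi$ is bounded in this norm, because it commutes with translations and is bounded on $L^4$ by the Mikhlin theorem [21].

A function $g$ as in (A2) satisfies $\|g(\cdot+h)-g\|_4\le C|h|^{\gamma/4}$. By Hölder's inequality, multiplication by $g$ is also bounded in $\|\cdot\|_*$. Since $\|\hat F\|_*\le C$, it follows that $\|Y_j\|_*\le C^j$. Averaging $\|v(\cdot+h)-v\|_2^2$ over $|h|\le1/R$ also shows that
$$
\|\hat v\|_{L^2(|\xi|>R)}\le CR^{-\gamma/4}\|v\|_*\qquad(R\ge1). \tag{5}
$$

**Replacing $\Pi$ by Gaussians.** For a large integer $M\ge j_*$, put $t_i=e^{i/M}$ and
$$\vartheta(\lambda)=\frac1{M(\nu-1)!}\sum_{|i|\le M^2}(t_i\lambda)^\nu e^{-t_i\lambda}.$$
The function $u\mapsto e^{\nu u-e^u}/(\nu-1)!$ has integral one. Its Fourier transform is $\Gamma(\nu-\mathrm i\omega)/(\nu-1)!=O(e^{-|\omega|})$. By Poisson summation, the sum defining $\vartheta$, extended over all $i\in\mathbb Z$, equals $1+O(e^{-M})$ uniformly in $\lambda>0$.

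For $1\le\lambda\le e^{M/2}$, the omitted terms contribute $O(e^{-M/2})$. Hence $0\le\vartheta\le2$ everywhere, and $|\vartheta-1|\le Ce^{-M/2}$ on that interval. By (5), the operator $\tilde\Pi=\vartheta(1-\Delta)\Pi$ satisfies
$$
0\le\tilde\Pi\le2,\qquad\|(\tilde\Pi-\Pi)v\|_2\le Ce^{-\gamma M/16}\|v\|_*. \tag{6}
$$

Moreover, $\tilde\Pi$ is a linear combination of the $2M^2+1$ operators $Je^{t_i\Delta}J^*$. Each entry of its kernel is therefore a sum of $O(M^2)$ terms $x^\alpha y^\beta e^{-|x-y|^2/4t_i}$, with $|\alpha|+|\beta|\le2\nu$ and coefficients bounded by $e^{CM}$. Accumulating these terms one at a time applies $1_\Omega\tilde\Pi$ to an element of $\mathcal X$ with $O(1)$ registers and $O(M^2)$ steps. No constant in this program depends on $\Omega$.

**Stability.** Define $\tilde T$ and $\tilde\Phi$ using $\tilde\Pi$ in place of $\Pi$. By (6), $\|I-1_\Omega\tilde\Pi\|\le1$ on $\mathcal X$. Thus $\tau\|\tilde T\|^2\le1$, and $\tilde\Phi$ is nonexpansive in $L^2$. Also,
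$$\tilde\Phi(Y_j)-\Phi(Y_j)=\tau(\tilde T^*-T^*)(\hat F-TY_j)-\tau\tilde T^*(\tilde T-T)Y_j$$
has $L^2$ norm at most $C^{j+1}e^{-\gamma M/16}$.

Let $\tilde Y_j$ be the computed iterates. Suppose that each application of $\tilde\Phi$ so far has had a supremum-norm error of at most $e^{-M}$. For $j\le j_*$, we then have
$$\|\tilde Y_j-Y_j\|_2\le j\big(C^{j}e^{-\gamma M/16}+Ce^{-M}\big)\le\epsilon/2,$$
provided that $M$ is a sufficiently large multiple of $\log(1/\epsilon)$.

The nonlocal part of $\tilde T$ has norm at most $2$ on $L^2$, and at most $e^{CM}$ from $L^2$ to $L^\infty$. Hence
$$\|\tilde Y_{j+1}\|_\infty\le C\|\tilde Y_j\|_\infty+e^{CM}(1+\|\tilde Y_j\|_2).$$
Since $j_*\le M$, all iterates are bounded by $e^{CM}$.

One application of $\tilde\Phi$ consists of two successive stages. Each stage sums $O(M^2)$ terms, and each term takes $O(1)$ operations with constants at most $e^{CM}$. In an $\eta$-execution, the stored coordinates and data drift by $O(M^3\eta)$ in total. All registers are therefore bounded by $e^{CM}$, and the next application has error at most $e^{CM}\eta$. Taking $\eta=e^{-C'M}$ with $C'$ large closes the induction.

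The component $\alpha=0$ of the first half of $\tilde Y_{j_*}$ is within $\epsilon$ of $u$. The program has $O(j_*M^2)=O(\log^3(1/\epsilon))$ steps, so Lemma B.1 completes the proof. ∎

**Lemma B.1.** *Let $B\ge2$ and $0<\eta<1$. Consider a program with $L'$ steps for which $B$ bounds $p'$, $|\Omega|$, the affine coefficients, and all $s$, $1/s$ and $|\omega|$. Suppose that, in every $\eta$-execution on an allowed input, the registers are bounded by $B$ and the output error is at most $\epsilon$. Then there is an $(\epsilon,b)$-accurate GeLU KNO with $p=4p'$, $L=2L'$, $Q=1$ and $b=O(\log(B/\eta))$. It depends only on the program, $B$ and $\eta$.*

*Proof.* The GeLU satisfies $\sigma(t)=t/2+t^2/\sqrt{2\pi}+O(t^4)$. Hence, for $|hz|\le1$,
$$
\frac2h\sigma(hz)=z+O(hz^2),\qquad\sqrt{\frac\pi2}\,\frac{\sigma(hz)+\sigma(-hz)}{h^2}=z^2+O(h^2z^4). \tag{7}
$$
Let $h$ be a small power of two. Between program steps, define each register to be $2/h$ times a designated channel. The lifting and projection implement this scaling.

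A step uses two layers. The first has zero kernels, and prepares each new register as follows.

- For an affine combination $\lambda(z)$, it computes $\sigma(h\lambda(z))$.
- For a product $z_iz_j$, it computes the four values $\sigma(\pm h(z_i\pm z_j))$.
- For an integral of $z_i$, it places $\sigma(hz_i)$ in the destination channel.

The second layer forms approximately $h$ times the new register as its pre-activation. In the first two cases it uses the matrix $W$, formula (7), and $4z_iz_j=(z_i+z_j)^2-(z_i-z_j)^2$. In the third it uses the destination channel's own kernel, with $w^2=2$.

By (7), each new register is correct up to $O(hB^C)$. Round-off and rounding of the parameters add $O(2^{-b}(B/h)^C)$. Choose $h$ of order $\eta B^{-C'}$, and then $b=O(\log(B/\eta))$, so that the total is at most $\eta$. By induction over the steps, every run is an $\eta$-execution. This gives both the bound on the hidden values and the accuracy. ∎

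## Appendix C: Non-Elliptic Problems

**Proof of Theorem 3.3.** We construct many sources that vanish near $x_0$ but produce distinguishable solutions there. Let $x_0=0$ and $P_0=\sum_{|\alpha|=m}a_\alpha(0)\partial^\alpha$. In the variable $y=x/r$, the operator $r^mP$ becomes
$$P_r=\sum_{|\alpha|\le m}r^{m-|\alpha|}a_\alpha(ry)\partial_y^\alpha=P_0+rR_r.$$
For small $r$, the coefficients of $R_r$ are bounded in every $C^j(D_5)$, uniformly in $r$.

**Approximate null solutions.** By the Malgrange–Ehrenpreis theorem [22, Theorem 7.3.10], every nonzero scalar constant-coefficient operator has a fundamental solution. Apply this to $\det P_0$, and then apply the adjugate of $P_0$. Taking real parts gives a real matrix distribution $\mathcal E$ with $P_0\mathcal E=\delta_0I$.

Choose a smooth cutoff $\chi$ that equals one on $D_4$ and is supported inside $D_5$. Put $T_rw=-\mathcal E*(\chi R_rw)$. Distributions have finite order on compact sets, so there is an integer $m'\ge m$ such that
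$$
P_0T_rw=-R_rw\ \text{ on }D_4,\qquad\|T_rw\|_{C^j(D_5)}\le C_j\|w\|_{C^{j+m'}(D_5)}. \tag{8}
$$

Choose real unit vectors $\theta$ and $\mathbf e$ with $P_m(0,\theta)\mathbf e=0$. For $z\in\mathbb R^n$, put
$$w(y)=\mathbf e\sum_{l=1}^nz_l\cos(\pi l\sqrt d\,\theta\cdot y).$$
Then $P_0w=0$ and $\|w\|_{C^j}\le C_jn^{j+1}|z|$. The cosines are orthogonal on a centred cube of half-side $1/\sqrt d$ with one axis along $\theta$. This cube lies in $D_1$, so $\|w\|_{L^2(D_1)}\ge c|z|$.

Set $r=n^{-(m'+2)}$ and $U=\sum_{i=0}^{J-1}r^iT_r^iw$, where $J$ will be fixed independently of $n$. By (8),
$$\|r^iT_r^iw\|_{C^j(D_5)}\le C_{i,j}\,n^{j+1-2i}|z|,\qquad P_rU=r^JR_rT_r^{J-1}w\ \text{ on }D_4.$$
In particular, $\|U-w\|_{C^0}\le C|z|/n$. For large $n$, it follows that
$$
\|U\|_{L^2(D_1)}\ge c|z|,\qquad\|U\|_{C^{k+m}(D_4)}\le Cn^{k+m+1}|z|,\qquad\|P_rU\|_{C^k(D_4)}\le Cn^{k+1-2J}|z|. \tag{9}
$$

**Sources that vanish near $x_0$.** Let $\psi$ be a smooth cutoff equal to one on $D_3$ and supported inside $D_4$. Let $\zeta$ be one equal to one on $D_2$ and supported inside $D_3$. Define
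$$u(x)=(\psi U)(x/r),\qquad f_1(x)=\zeta(x/r)\,Pu(x),\qquad f=Pu-f_1.$$
For large $n$, these functions belong to $C_c^\infty(\Omega)$. They depend linearly on $z$, the source $f$ vanishes on $D_{2r}$, and $\mathcal Gf=u-\mathcal Gf_1$. From (9),
$$\|u\|_{L^2(D_r)}\ge cr^{d/2}|z|,\qquad\|\mathcal Gf_1\|_{L^2}\le Cr^{-m-k}n^{k+1-2J}|z|.$$
Fix $J$ with $2J>k+1+(m'+2)(m+k+d/2)$. For large $n$, the second bound is at most half the first. Hence
$$\|\mathcal Gf\|_{L^2(D_r)}\ge cr^{d/2}|z|,\qquad\|f\|_{H^k}\le Cr^{-m-k}n^{k+m+1}|z|.$$

**Counting.** Let $\mathcal A_0$ consist of these sources with $\|f\|_{H^k}\le1$. Its image in $L^2(D_r)$ contains an $n$-dimensional ball of radius $cn^{-K}$, where $K$ is independent of $n$. Choose the largest $n$ for which this radius is at least $2\epsilon$, so that $n\asymp\epsilon^{-1/K}$. Theorem 3.1 and (V) give
$$n\le CpQL^d\big(b+\log(2pQL)+\log n\big)^{d+4}\le C(pQLb)^{2d+4}(\log n)^{d+4}.$$
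Thus $pQLb\ge n^{1/(2d+5)}$ for large $n$, as required. Fixed additional inputs can be absorbed into $\mathcal L$. ∎

## Appendix D: Hyperbolic Systems

Let $G_t$ be the solution group of (4). Its Fourier multiplier is $e^{-\mathrm itA(\xi)}$. It is unitary on $L^2$, commutes with translations, and has propagation speed at most $c_0$.

**Proof of Theorem 3.5(a).** Choose a real unit vector $\mathbf e$ with $A_j\mathbf e\ne0$ for some $j$. Let $\phi$ be real, smooth, supported in the open unit ball, and of unit $L^2$ norm. Put $\phi_N=N^{d/2}\phi(N\cdot)$ and $g_N=G_1(\phi_N\mathbf e)$. Then $g_N$ has norm one and is supported in $|x|\le c_0+1/N$.

Taking the radial derivative of its unitary Fourier transform gives
$$
\big\||x|g_N\big\|_2=\|\nabla\hat g_N\|_2\ge c_1-1/N,\qquad c_1=\big\|A(\xi/|\xi|)\mathbf e\,\hat\phi\big\|_2>0.
$$
For large $N$, a fixed fraction of the squared norm of $g_N$ therefore lies in the annulus $c_1/2\le|x|\le c_0+1/N$.

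Put $r=\min(c_1,1)/(8\sqrt d)$. Cover the annulus by a bounded number of cubes of half-side $r/2$ centred in it. On one of them, with centre $x_0$, the norm of $g_N$ is at least a constant $c_2>0$. The corresponding cube $D_r$ lies in $\Omega$, and $D_{2r}$ is disjoint from $[-r,r]^d$.

Consider the functions $\phi_N(\cdot-y)\mathbf e$ with $y\in[-r/2,r/2]^d\cap(2/N)\mathbb Z^d$. There are $N'\asymp N^d$ of them. They are orthonormal and supported in $[-r,r]^d$. On their span, the map $f\mapsto(G_1f)|_{D_r}$ has norm at most one and squared Hilbert–Schmidt norm at least $c_2^2N'$. At least $c_2^2N'/2$ of its singular values are therefore at least $c_3=c_2/\sqrt2$.

We obtain a subspace $V$ of dimension at least $cN^d$ on which
$$f|_{D_{2r}}=0,\qquad\|G_1f\|_{L^2(D_r)}\ge c_3\|f\|_2,\qquad\|f\|_{H^k}\le C_1N^k\|f\|_2.$$
Fix $0<t\le1$, put $R=tN^{-k}/C_1$, and let $\mathcal A_0=\{f\in V:\|f\|_2\le R\}$. Then $\mathcal A_0\subset t\mathcal A$, and $G_1\mathcal A_0$, restricted to $D_r$, contains a ball of radius $c_3R$ and dimension $\dim V$.

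Take the largest $N$ with $c_3R\ge4\epsilon$, so that $N\asymp\epsilon^{-1/k}$. By (V), the quantity $E$ in Theorem 3.1 is at least $c\epsilon^{-d/k}$. Both claims follow. ∎

**Proof of Theorem 3.5(c).** We use the classical existence and energy estimates for symmetric hyperbolic systems [23, Chapter 2]. If $k>d/2+1$ and $\|f\|_{H^k}\le t$ is small, the solution exists up to time one. On that interval it satisfies $\|u\|_{H^k}\le Ct$ and $\|u\|_2\le C\|f\|_2$.

This solution satisfies (4) with a source of size $O(|u||\nabla u|)$. Duhamel's formula and Sobolev embedding give
$$\|u(1)-G_1f\|_2\le Ct\|f\|_2.$$
Fix $t\le t_0$ so small that $Ct\le c_3/4$. An $\epsilon$-cover of the nonlinear image of $\mathcal A_0$ then yields a $(c_3R/2)$-cover of its linear image. The preceding argument applies. ∎

**Proof of Theorem 3.5(b).** We use $n=\lfloor L/10\rfloor$ time steps. Put
$$N_0=C\epsilon^{-1/k},\qquad M=\lceil C'\log(1/\epsilon)\rceil,\qquad N=N_0\sqrt M,$$
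with sufficiently large constants. In particular, $n\le N\le e^M$.

**A stable time step.** Define convolution kernels $\phi$ and $\psi$ by the multipliers
$$\hat\phi(\xi)=1-\big(1-e^{-|\xi|^2/2N^2}\big)^M,\qquad\hat\psi(\xi)=1-\big(1-e^{-|\xi|^2/N_0^2}\big)^k.$$
Both take values in $[0,1]$, and $1-\hat\psi\le(|\xi|/N_0)^k$. Considering $|\xi|\le N$ and $|\xi|>N$ separately gives $(1-\hat\phi)\hat\psi\le k2^{-M}$.

Let $\mathsf K$ be the real matrix kernel with multiplier $\mathsf m(\xi)=e^{-\mathrm iA(\xi)/n}\hat\phi(\xi)$. Convolution with $\mathsf K$ is nonexpansive in $L^2$. Set
$$u_0=f,\qquad u_{j+1}=1_\Omega(\mathsf K*u_j),\qquad U_j=\psi*G_{j/n}f.$$
Then
$$u_{j+1}-U_{j+1}=1_\Omega\,\mathsf K*(u_j-U_j)+1_\Omega(\phi*U_{j+1}-U_{j+1})-1_{\Omega^c}U_{j+1}.$$
The middle term has norm at most $C2^{-M}$. The last has norm at most $Ce^{-cN_0^2}$, because $\psi$ has Gaussian tails and $G_tf$ is supported a fixed distance inside $\Omega$ for $0\le t\le1$. Hence
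$$
\|u_n-G_1f\|_2\le CN_0^{-k}+Cn\big(2^{-M}+e^{-cN_0^2}\big)\le\epsilon/2. \tag{10}
$$

**Extracting a Gaussian envelope.** For real $\xi$ and $\zeta$, the binomial expansion of $\hat\phi$ gives
$$\|\mathsf m(\xi+\mathrm i\zeta)\|\le2^M\exp\Big(\frac{c_0|\zeta|}n+\frac{M|\zeta|^2-|\xi|^2}{2N^2}\Big).$$
Shifting the contour yields
$$\mathsf K(z)e^{\zeta\cdot z}=(2\pi)^{-d}\int\mathsf m(\xi+\mathrm i\zeta)e^{\mathrm i\xi\cdot z}\,d\xi.$$
Put $\rho=2\sqrt M/n$ and $g(z)=e^{-|z|^2/4\rho^2}$. Average the last identity over a centred Gaussian vector $\zeta$ with covariance $\rho^{-2}I$. Since $M/(2N^2\rho^2)\le1/8$ and $n\rho\ge1$, we obtain
$$
\mathsf K(z)=g(z)^2\int H(\xi)e^{\mathrm i\xi\cdot z}\,d\xi,\qquad\|H(\xi)\|\le C2^Me^{-|\xi|^2/2N^2}. \tag{11}
$$
Let $a$ be a large constant. Restricting this integral to $|\xi|\le aN\sqrt M$ costs at most $C2^MN^de^{-a^2M/4}$.

**Reducing to finitely many frequencies.** Put $T=a\rho\sqrt M$. Poisson summation gives
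$$
\sum_{l\in\mathbb Z^d}g(z+Tl)e^{\mathrm i\xi\cdot(z+Tl)}=\sum_{\omega\in(2\pi/T)\mathbb Z^d}c_\omega(\xi)e^{\mathrm i\omega\cdot z},\qquad c_\omega(\xi)=\Big(\frac{4\pi}{a^2M}\Big)^{d/2}e^{-\rho^2|\omega-\xi|^2}.
$$
Multiply by $g(z)$ and take real parts. The terms with $l\ne0$ are small, since $g(z)g(z+Tl)\le e^{-a^2M|l|^2/8}$.

Let $\mathcal F$ be the set of lattice frequencies with $|\omega|\le2aN\sqrt M$. For $|\xi|\le aN\sqrt M$, the coefficients outside $\mathcal F$ sum to $O(e^{-a^2M})$, because $\rho N\ge2$. Thus, uniformly in $z$ and in such $\xi$,
$$
g(z)^2\cos(\xi\cdot z)=g(z)\sum_{\omega\in\mathcal F}c_\omega(\xi)\cos(\omega\cdot z)+O(e^{-a^2M/8}). \tag{12}
$$
The number of frequencies satisfies
$$|\mathcal F|\le C(TN\sqrt M)^d\le C(M^2N_0/n)^d.$$

In the truncated form of (11), write
$$e^{\mathrm i\xi\cdot z}=\cos(\xi\cdot z)+\mathrm i(\xi\cdot z)\int_0^1\cos(t\xi\cdot z)\,dt.$$
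Apply (12) and take real parts. If $a$ is large enough, then for $z\in\Omega-\Omega$,
$$
\mathsf K(z)=\sum_{\omega\in\mathcal F}\Big(B_{\omega,0}+\sum_{i=1}^dz_iB_{\omega,i}\Big)g(z)\cos(\omega\cdot z)+O(e^{-M}), \tag{13}
$$
with real matrices $B_{\omega,i}$ bounded by $e^{CM}$.

**The program.** Substitute $z_i=x_i-y_i$ in (13). One time step then takes five program steps:

1. Multiply the current solution by each coordinate.
2. Integrate the solution and these products against each of the $|\mathcal F|$ kernels.
3. Form the linear combinations with coefficients $B_{\omega,i}$.
4. Multiply by the coordinates where required.
5. Add the results.

This uses $O(|\mathcal F|)$ registers.

In an $\eta$-execution, the stored coordinates drift by $O(n\eta)$. A time step applied to $u$ therefore differs from $1_\Omega(\mathsf K*u)$ by at most $(Ce^{-M}+e^{CM}\eta)(1+\|u\|_2)$. Choose $\eta=e^{-C''M}$ so that the second coefficient is at most $e^{-M}$.

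The exact step is nonexpansive, so the computed iterates stay bounded in $L^2$ and the accumulated error is at most $Cne^{-M}\le\epsilon/2$. All kernels and coefficients are bounded by $e^{CM}$, and hence so are all registers.

By (10) and Lemma B.1, we obtain an $(\epsilon,b)$-accurate KNO with depth $10n\le L$, word length $b=O(M)$, and
$$p\le C|\mathcal F|\le C\,\epsilon^{-d/k}L^{-d}\log^{2d}(1/\epsilon).\qquad∎$$
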